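# Minimax estimation of a signal-dependent noise level from a single sample: the Cauchy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model $Y=X+\sigma(X)\varepsilon$, where the noise is symmetric stable with known index $s$, and both the density of $X$ and the smooth function $\sigma$ are unknown. There are no replicates and no instruments. A constant noise level is known to be identifiable when the density is rough. We ask whether a density that is rough everywhere identifies the whole function $\sigma$, and prove that this holds if and only if $s\le1$. For $s\le1$, under a local polynomial lower bound on the Fourier transform, the minimax rate in supremum norm is $\log\log n/\log n$. For $s<1$ we obtain the exact constant, which is the same as if $\sigma$ were known to be constant. For $1<s\le2$, and in particular for Gaussian noise, any two smooth noise levels on a bounded interval can produce the same law of the observations, with densities that are rough everywhere.

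*Keywords:* deconvolution; exact minimax constant; heteroscedastic measurement error; identifiability; noise level; stable laws; wave packets

## 1. Introduction

Suppose that we observe

$$Y_i=X_i+\sigma(X_i)\,\varepsilon_i,\qquad i=1,\dots,n,$$

where $\{X_i\}$ and $\{\varepsilon_i\}$ are two independent i.i.d. sequences. The density $f$ of $X_i$ and the positive function $\sigma$ are unknown. The noise has characteristic function $e^{-|u|^s}$, with known $s\in(0,2]$. The law $P_{\sigma,f}$ of $Y_i$ therefore has characteristic function

$$\Phi^Y(u)=\int e^{iux-\sigma(x)^s|u|^s}f(x)\,\mathrm dx. \tag{1}$$

For constant $\sigma$, this is the semiparametric convolution model of Matias (2002) and Butucea and Matias (2005). The latter paper identifies $\sigma$ through the roughness of $f$. If the Fourier transform of $f$ is bounded below in modulus by $c|u|^{-\beta}$ at infinity (their Assumption B), then all exponential decay of $\Phi^Y$ is due to the noise, and $\sigma$ can be estimated at the rate

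$$\psi_n=\frac{\log\log n}{\log n}.$$

Related assumptions are used by Meister (2006), by Butucea, Matias and Pouet (2008) for an unknown index $s$, and by Kim and Sen (2026), who obtain the rate $\psi_n$ for the largest Gaussian component of a prior. Other ways of identifying an unknown noise from one sample are given by Schwarz and Van Bellegem (2010), Delaigle and Hall (2016) and Gassiat, Le Corff and Lehéricy (2022). In all these works the noise is independent of the signal.

The precision of a measurement often depends on the quantity measured. Work on heteroscedastic errors usually assumes that the individual error laws are known (Delaigle and Meister 2008), or uses replicates (Staudenmayer, Ruppert and Buonaccorsi 2008) or instruments (Hu and Schennach 2008). Our model is also a location-scale mixture whose mixing measure lies on an unknown curve. Identifiability has been studied for finite mixtures of stable laws by Holzmann, Munk and Gneiting (2006), and for Gaussian mixtures over a compact parameter set by Bruni and Koch (1985). Like Butucea and Matias, we make no assumption on the support or the tails of $f$.

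Some restriction on $f$ is needed. Take $s=1$ and any bounded continuous $\sigma$. Start a planar Brownian motion at $ih$, with $h>\sup\sigma$, and let $X+i\sigma(X)$ be the point where it first hits the graph of $\sigma$. By the strong Markov property, it first hits the real axis at $X+\sigma(X)\varepsilon$. This variable is Cauchy with scale $h$, whatever the function $\sigma$.

Roughness, however, is a local property. If roughness somewhere identifies a constant noise level, does roughness near $x$ identify $\sigma(x)$? To our knowledge this question has not been considered. To formulate it, we use the windowed Fourier transform

$$\Phi_f(x,u)=\int k_u(t)f(x+t)\,\mathrm dt,\qquad k_u(t)=\sqrt{\frac u{2\pi}}\;e^{iut-ut^2/2},\qquad u>0,$$

known as the FBI or wave packet transform (see Folland 1989). We fix a bounded open interval $J$ and a compact interval $I\subset J$.

***Assumption N.*** *The noise level belongs to the class $\Sigma(m,H)$ of $C^m$ functions on $\mathbb R$ such that $H^{-1}\le\sigma\le H$ and $|\sigma^{(j)}|\le H$ for $1\le j\le m$. Here $m\ge2$ and $H>1$.*

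***Assumption R.*** *The density belongs to the class $\mathcal B_J(\beta,L,u_0)$ of densities bounded by $L$ such that, for all $x\in J$ and $u\ge u_0$,*

$$|\Phi_f(x,v)|\ge v^{-\beta}\quad\text{for some }v\in[u,\;u+u/\log u]. \tag{2}$$

*Here $\beta,L>0$ and $u_0>1$.*

Assumption R is a local counterpart of Assumption B, although neither implies the other. It is close in spirit to the self-similarity conditions used for adaptive confidence bands (Giné and Nickl 2010). Lemma 3 gives examples.

We write $\Sigma_\infty=\bigcap_m\bigcup_H\Sigma(m,H)$. A point is *singular* for $f$ if $f$ has no $C^\infty$ version on any neighbourhood of that point. The density is *nowhere smooth* if all points are singular.

The answer to our question changes at the Cauchy law. Informally, localizing the frequency $u$ in space lets a fraction $e^{-cu}$ of the low frequencies through, while the noise damps the frequency $u$ by $e^{-\sigma^su^s}$. The leak is negligible for $s<1$, comparable for $s=1$ and dominant for $s>1$.

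The same threshold governs null controllability of the fractional heat equation (Micu and Zuazua 2006; Koenig 2020), and we borrow tools from that subject. Koenig uses Gaussian wave packets and contour deformation for $s<1$. Our construction for $s>1$ adapts the moment method of Fattorini and Russell (1971), with Gevrey series as in Laroche, Martin and Rouchon (2000). Here the sources lie on a curve, and the curve itself is the unknown.

Section 2 treats identifiability and estimation for $s\le1$, and Section 3 treats $s>1$. The proofs are in Sections 4 and 5.

## 2. Estimation of the noise level for $s\le1$

### 2.1. Identifiability

Identification requires no quantitative assumption.

**Theorem 1.** *Let $0<s\le1$, let $\sigma_1,\sigma_2\in\Sigma_\infty$, and let $f_1,f_2$ be bounded densities with $P_{\sigma_1,f_1}=P_{\sigma_2,f_2}$.*

(i) *The density $f_1$ is $C^\infty$ on the open set $\{\sigma_1<\sigma_2\}$. Hence $\sigma_1=\sigma_2$ at every point that is singular for both densities, and everywhere if both are nowhere smooth.*

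(ii) *If $s=1$ and both densities are nowhere smooth, then also $f_1=f_2$.*

Thus, at a singular point $x$ of the true density, $\sigma(x)$ is the largest value compatible with the law of the observations.

### 2.2. The estimator

For laws $P_1,P_2$ with characteristic functions $\Phi^Y_1,\Phi^Y_2$, put

$$\Delta(P_1,P_2)^2=\int|\Phi_1^Y(u)-\Phi_2^Y(u)|^2\,\frac{\mathrm du}{\pi(1+u^2)}.$$

Let $\Theta=\Sigma(m,H)\times\mathcal B_J(\beta,L,u_0)$, and let $\|\cdot\|_I$ be the supremum norm on $I$. Fix a countable set $\Theta_0\subset\Theta$ that is dense for the separable pseudometric $\Delta(P_{\sigma,f},P_{\tau,g})+\|\sigma-\tau\|_I$. With $\mathbb P_n$ the empirical law and $r_n=n^{-1/2}\log n$, define

$$\mathcal C_n=\{(\tau,g)\in\Theta_0:\ \Delta(P_{\tau,g},\mathbb P_n)<2r_n\},\qquad \hat\sigma_n(x)=\Big\{\inf_{\mathcal C_n}\tau(x)\cdot\sup_{\mathcal C_n}\tau(x)\Big\}^{1/2}. \tag{3}$$

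We set $\hat\sigma_n=1$ if $\mathcal C_n$ is empty. This is a neighbourhood procedure in the sense of Donoho (1988), in which we take the midpoint on the logarithmic scale.

### 2.3. Consistency and optimality

**Proposition 1.** *Let $0<s\le1$ and $m>2(\beta+s)$. Let $D_n$ be the supremum of $\|\log(\sigma_2/\sigma_1)\|_I$ over all $(\sigma_1,f_1),(\sigma_2,f_2)\in\Theta$ with $\Delta(P_{\sigma_1,f_1},P_{\sigma_2,f_2})\le4r_n$. Then*

$$D_n\le\Big(\frac{2\beta}{s^2}+o(1)\Big)\psi_n\quad\text{if }s<1,\qquad D_n=O(\psi_n)\quad\text{if }s=1.$$

**Theorem 2.** *Let $0<s\le1$, $m>2(\beta+s)$ and $u_0\ge u_*$, where $u_*$ depends only on $s,\beta,L,J$. Then*

$$\limsup_{n\to\infty}\ \sup_{(\sigma,f)\in\Theta}\psi_n^{-2}\,\mathbb E\|\log\hat\sigma_n-\log\sigma\|_I^2\le\begin{cases}(\beta/s^2)^2,&s<1,\\ C<\infty,&s=1,\end{cases}$$

*and*

$$\liminf_{n\to\infty}\ \inf_{\sigma_n}\ \sup_{\substack{(\sigma,f)\in\Theta\\ \sigma\ \mathrm{constant}}}\psi_n^{-2}\,\mathbb E\|\log\sigma_n-\log\sigma\|_I^2\ge(\beta/s^2)^2,$$

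*where $\sigma_n$ ranges over all estimators.*

For $s<1$, the minimax risk is therefore equivalent to $(\beta\psi_n/s^2)^2$, both in the full model and in the submodel with constant noise level. Passing from one unknown number to an unknown function, estimated uniformly on $I$, costs nothing at first order. For Cauchy noise it costs at most a constant factor.

On the logarithmic scale, the normalizing constant in Theorem 2 of Butucea and Matias (2005) is $2\beta/s^2$. The classes differ, so the two statements are not directly comparable. Our factor $1/2$ comes from the midpoint in (3).

## 3. Non-identifiability for $s>1$

A constant noise level can be estimated at the rate $\psi_n$ for every $s\le2$. For a variable noise level, this fails as soon as $s>1$.

**Theorem 3.** *Let $1<s\le2$ and let $\tau_1,\tau_2\in\Sigma_\infty$ be arbitrary. There exist $\sigma_1,\sigma_2\in\Sigma_\infty$, with $\sigma_j=\tau_j$ on $J$, that have the following property. For every bounded density $g$, there are a constant $c_g>0$ and non-negative $C^\infty$ functions $h_1,h_2$, bounded together with each of their derivatives, such that $f_j=c_g\,g+h_j$ are densities and*

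$$P_{\sigma_1,f_1}=P_{\sigma_2,f_2}.$$

The two densities have the same singularities, and these can be prescribed at will.

**Corollary 1.** *Let $1<s\le2$. The noise level is not identifiable over $\Sigma_\infty$ and the bounded nowhere smooth densities. Moreover, for all $m$ and $\beta$, and all large enough $H,L,u_0$, the minimax risk over $\Theta$ is bounded away from zero.*

Theorem 3 concerns the model as a whole. It does not say that every individual $\sigma$ is unidentified, and we make no claim about the tails of $h_1,h_2$. We also leave open the exact constant for $s=1$, the identifiability of $f$ for $s<1$, and the construction of an easily computed estimator.

## 4. Proofs: upper bounds

In this section $\sigma_1,\sigma_2\in\Sigma(m,H)$, and $f_1,f_2$ are densities bounded by $L$. We write

$$a_j=\sigma_j^s,\qquad d=a_2-a_1,\qquad \Delta=\Delta(P_{\sigma_1,f_1},P_{\sigma_2,f_2}),$$

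and $\mathbb E_j$ for expectation under $P_{\sigma_j,f_j}$. The constants $c,C>0$ may change from line to line. They never depend on $x,u,n$ or on the particular $\sigma_j,f_j$.

The next two lemmas show that $\Phi_{f_1}$ is small wherever $\sigma_2$ exceeds $\sigma_1$. Both use a test function that reproduces $k_u$ under the noise level $\sigma_1$ and is damped under a larger one.

**Lemma 1.** *Let $s<1$ and $0<\nu<1$. There are $C$ and $u_1$ such that, for all $u\ge u_1$ and all $x$ with $d(x)\ge0$,*

$$|\Phi_{f_1}(x,u)|\le Cu^{s-m/2}+C\exp\{-(1-\nu)d(x)u^s+Cu^{2s-1}d'(x)^2\}+\Delta\,e^{(1+\nu)a_1(x)u^s}.$$

***Proof.*** By translation, take $x=0$. Write $a_1(t)=\alpha+bt+R(t)$, where $|R(t)|\le Ct^2$. Throughout, $u$ is large and powers are principal values.

*Step 1: the test function.* The map $\zeta\mapsto u-ib\zeta^s$ is a contraction of the disc $|\zeta-u|\le u/2$ into itself. Its fixed point satisfies

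$$i\zeta-b\zeta^s=iu,\qquad \zeta=u+O(u^s). \tag{4}$$

Put $\eta=(\xi-\zeta)/\sqrt u$. Let $A$ be a polynomial with bounded degree and bounded coefficients, to be chosen in Step 3, and define

$$\phi(y)=\frac1{2\pi}\int_{u/2}^{3u/2}A(\eta)\exp\{-\eta^2/2+\alpha\xi^s+i\xi y\}\,\mathrm d\xi.$$

By (1), $\mathbb E_j\phi(Y)=\int W_j(t)f_j(t)\,\mathrm dt$, where

$$W_j(t)=\frac1{2\pi}\int_{u/2}^{3u/2}A(\eta)\exp\{-\eta^2/2+i\xi t-(a_j(t)-\alpha)\xi^s\}\,\mathrm d\xi. \tag{5}$$

For real $\xi=u(1+p)$ with $|p|\le1/2$, we have

$$\operatorname{Re}\eta^2\ge up^2/2-Cu^{2s-1},\qquad \alpha\xi^s\le\alpha u^s+Cu^s|p|\le\alpha u^s+up^2/4+Cu^{2s-1}.$$

The integrand defining $\phi$ is thus bounded by $u^C\exp(\alpha u^s+Cu^{2s-1})$. Since $2s-1<s$, the Cauchy–Schwarz inequality gives

$$|\mathbb E_1\phi(Y)-\mathbb E_2\phi(Y)|\le\Delta\,e^{(1+\nu)\alpha u^s}. \tag{6}$$

*Step 2: localization.* For $\xi=u(1+p+iq)$ with $|p|\le2/3$ and $|q|\le1/3$, the exponent in (5) has real part

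$$u(-p^2/2+q^2/2-qt)+O(u^s), \tag{7}$$

uniformly in $t\in\mathbb R$.

If $|t|>1/4$, move the contour to $q=\operatorname{sgn}(t)/4$. The bracket in (7) is at most $-1/32$ on the new horizontal segment and at most $-1/8$ on the vertical sides. Hence $|W_j(t)|\le Ce^{-cu}$.

If $|t|\le1/4$, put $z=\sqrt u\,t$ and move the contour to the segment $\eta=w+iz$, $|w|\le\sqrt u/2$. On the two straight connecting segments, $|p|=1/2+o(1)$ and $q$ lies between $0$ and $t$ up to $o(1)$. They contribute $O(e^{-cu})$. On the new segment,

$$-\eta^2/2+i\xi t=i\zeta t-(z^2+w^2)/2.$$

Let $\mathcal N$ be the standard normal law. Using (4), we obtain

$$W_j(t)=k_u(t)\int_{|w|\le\sqrt u/2}A(w+iz)\,e^{\Psi-(a_j(t)-a_1(t))\xi^s}\,\mathcal N(\mathrm dw)+O(e^{-cu}), \tag{8}$$

where $\Psi=-bt(\xi^s-\zeta^s)-R(t)\xi^s$.

*Step 3: choice of $A$.* We have $\Psi=u^sF(z/\sqrt u,w/\sqrt u)$, where

$$F(t,v)=-bt\{(\zeta/u+v+it)^s-(\zeta/u)^s\}-R(t)(\zeta/u+v+it)^s.$$

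The function $F$ is bounded in $C^m$ on $\{|t|\le1/4,\ |v|\le1/2\}$, and it vanishes at the origin together with its gradient. Taylor's formula gives a polynomial $\Psi_0(z,w)$, of degree less than $m$ and with coefficients $O(u^{s-1})$, such that in this range

$$|\Psi|+|\Psi_0|\le Cu^{s-1}|\eta|^2,\qquad|\Psi-\Psi_0|\le Cu^{s-m/2}|\eta|^m. \tag{9}$$

Fix an integer $N$ with $N(1-s)\ge m/2$, and put $Q=\sum_{1\le l<N}\Psi_0^l/l!$. This polynomial has bounded degree and coefficients $O(u^{s-1})$. By (9),

$$e^\Psi=1+Q(z,w)+O(u^{s-m/2}e^{|\eta|^2/8}).$$

Define two operators on polynomials by

$$\mathcal GA(z)=\int A(w+iz)\,\mathcal N(\mathrm dw),\qquad\mathcal RA(z)=\int A(w+iz)Q(z,w)\,\mathcal N(\mathrm dw).$$

The operator $\mathcal G$ does not depend on $u$ and satisfies $\mathcal G1=1$. It preserves the degree, so it is invertible. We choose

$$A=\sum_{l=0}^{N-1}(-\mathcal G^{-1}\mathcal R)^l\,1,\qquad\text{so that}\qquad(\mathcal G+\mathcal R)A=1-\mathcal G(-\mathcal G^{-1}\mathcal R)^N1.$$

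Then $A$ has bounded degree and coefficients, and the polynomial $(\mathcal G+\mathcal R)A-1$ has coefficients $O(u^{-m/2})$. Restricting the integrals in $\mathcal G$ and $\mathcal R$ to $|w|\le\sqrt u/2$ changes them by $O(e^{-cu}(1+|z|)^C)$. For $j=1$, the integral in (8) is therefore $1+O(u^{s-m/2}e^{z^2/4})$. Together with the bound for $|t|>1/4$, this yields

$$|W_1(t)-k_u(t)|\le Cu^{s-m/2}\sqrt u\,e^{-ut^2/4}+Ce^{-cu},\qquad t\in\mathbb R.$$

Since $f_1\le L$ and $\int f_1=1$,

$$|\mathbb E_1\phi(Y)-\Phi_{f_1}(0,u)|\le Cu^{s-m/2}. \tag{10}$$

*Step 4: damping.* Write $d(t)=d_0+d_1t+O(t^2)$, where $0\le d_0\le C$. In (8) we have $\operatorname{Re}\xi^s\ge u^s-Cu^{2s-1}-Cu^{s-1/2}|\eta|$. Hence

$$\begin{aligned}-\operatorname{Re}\{d(t)\xi^s\}&\le-d_0u^s+Cd_0u^{2s-1}+C(d_0+|d_1|)u^{s-1/2}|\eta|+Cu^{s-1}z^2\\&\le-(1-\nu)d_0u^s+Cu^{2s-1}d_1^2+|\eta|^2/10.\end{aligned}$$

Also $|A(\eta)e^\Psi|\le Ce^{|\eta|^2/10}$. Integrating (8) against $f_2$, and using Step 2 for $|t|>1/4$, we get

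$$|\mathbb E_2\phi(Y)|\le C\exp\{-(1-\nu)d_0u^s+Cu^{2s-1}d_1^2\}+Ce^{-cu}.$$

This bound, (6) and (10) prove the lemma. □

For $s=1$, the remainder in (7) is no longer negligible, and we use analytic continuation instead. Put

$$\kappa=\frac1{2(1+H^2)},\qquad\omega(y)=\min(\kappa y,2y).$$

**Lemma 2.** *Let $s=1$ and $m\ge3$. There is $\rho_0\in(0,1]$ such that, for each $\rho\in(0,\rho_0]$, there are $C,\theta>0$ with the following property. If $d\ge-\rho^2/200$ on $[x-\rho,x+\rho]$, then for all $u\ge1$,*

$$|\Phi_{f_1}(x,u)|\le C\{u^{1-m/2}+e^{-u\Lambda(x)}+\Delta^\theta e^u\},\qquad\Lambda(x)=\min_{|t|\le\rho}\Big\{\frac{t^2}8+\omega(d(x+t))\Big\}.$$

***Proof.*** Take $x=0$, and put $\delta=\rho^2/200$ and $\Gamma(t)=t+i\sigma_1(t)$. Let $\mu_j$ be the image of $f_j(t)\,\mathrm dt$ under $t\mapsto t+i\sigma_j(t)$.

*Step 1: the test function.* The Taylor polynomial of $\Gamma$ at $0$ of degree $m-1$ has bounded coefficients, and its derivative at $0$ has modulus at least 1. It therefore has a holomorphic local inverse $T$ on a disc around $\Gamma(0)$, with radius and bounds depending only on $m$ and $H$. Put $S=iT-T^2/2$. Then

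$$S(\Gamma(t))=it-\frac{t^2}2+O(|t|^m),\qquad\partial_y\operatorname{Re}S(\Gamma(0)+iy)\big|_{y=0}=-\frac1{1+\sigma_1'(0)^2}\in[-1,-2\kappa].$$

For $\rho_0$ small enough, it follows that

$$\operatorname{Re}S(\Gamma(t)+iy)\le-t^2/4-\omega(y),\qquad|t|,|y|\le\rho_0. \tag{11}$$

Let $\phi=\sqrt{u/2\pi}\,e^{uS}$ and $\chi(\Gamma(t)+iy)=\chi_1(t)\chi_2(y)$, where $\chi_1,\chi_2$ are smooth with values in $[0,1]$. We take $\chi_1$ equal to 1 on $[-\rho/2,\rho/2]$ and supported in $[-\rho,\rho]$, and $\chi_2$ equal to 1 on $[-2\delta,2\delta]$ and supported in $[-3\delta,3\delta]$.

For $|t|\le\rho$ we have $|\phi(\Gamma(t))-k_u(t)|\le Cu^{3/2}|t|^me^{-ut^2/4}$. This bound and (11) give

$$\Big|\int\chi\phi\,\mathrm d\mu_1-\Phi_{f_1}(0,u)\Big|\le Cu^{1-m/2},\qquad\Big|\int\chi\phi\,\mathrm d\mu_2\Big|\le Ce^{-u\Lambda(0)}. \tag{12}$$

*Step 2: comparison of the two integrals.* Let $D(w)=\int(z-w)^{-1}\,\mathrm d(\mu_1-\mu_2)(z)$. The Cauchy–Pompeiu formula gives

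$$\int\chi\phi\,\mathrm d(\mu_1-\mu_2)=\frac1\pi\int_{\mathbb C}\phi\,\bar\partial\chi\,D, \tag{13}$$

where the last integral is with respect to area. The area integral of $|D|$ over the support of $\chi$ is bounded.

At a point $\Gamma(t)+iy$ where $\bar\partial\chi\ne0$, we have $|t|\ge\rho/2$, or $y\ge2\delta$, or $y\le-2\delta$. In the first two cases, (11) gives $\operatorname{Re}S\le-\rho^2/16+6\delta<0$ and $\operatorname{Re}S\le-2\kappa\delta$, respectively. These points contribute $O(e^{-cu})$ to (13).

In the third case, the point lies at vertical distance at least $\delta$ below both graphs. Join it to $t-2i$ by a vertical segment. This segment has bounded length and stays at distance at least $\delta/\sqrt{1+H^2}$ from the graphs. So $D$ is holomorphic and bounded by $C$ on a neighbourhood of the segment of fixed width.

For $\operatorname{Im}w\le-1$, formula (1) gives

$$D(w)=-i\int_0^\infty e^{-i\xi w}\{\Phi_1^Y(\xi)-\Phi_2^Y(\xi)\}\,\mathrm d\xi,\qquad\text{hence}\qquad|D(w)|\le C\Delta.$$

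Applying Hadamard's three-circle theorem a bounded number of times along the segment, we obtain $|D|\le C\Delta^\theta$ at its upper end. Since $|\phi|\le Ce^u$ on the support of $\chi$, the points of the third kind contribute at most $C\Delta^\theta e^u$ to (13). Together with (12), this proves the lemma. □

***Proof of Theorem 1.*** (i) Here $\Delta=0$. Let $V$ be a non-degenerate compact interval in $\{d>0\}$. If $s<1$, apply Lemma 1. If $s=1$, apply Lemma 2 with $\rho$ so small that $d$ is bounded away from zero within distance $\rho$ of $V$. Since $m$ is arbitrary,

$$\sup_{x\in V}|\Phi_{f_1}(x,u)|=O(u^{-N})\quad\text{for every }N.$$

We also have $|\partial_x^l\Phi_{f_1}(x,u)|\le\|k_u^{(l)}\|_\infty\le C_l\sqrt u\,(1+u)^l$ for all $u>0$. The interpolation inequality

$$\|g^{(l)}\|_V\le C\big(\|g\|_V+\|g\|_V^{1/2}\|g^{(2l)}\|_V^{1/2}\big)$$

shows that every $x$-derivative of $\Phi_{f_1}$ decays on $V$ faster than any power of $u$.

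On real functions, $f\mapsto2\operatorname{Re}\Phi_f(\cdot,u)$ is the Fourier multiplier $e^{-(u-\xi)^2/(2u)}+e^{-(u+\xi)^2/(2u)}$. Its integral over $u>0$ against $(2\pi u)^{-1/2}\,\mathrm du$ equals $1+e^{-2|\xi|}$. Therefore, with $q$ the Cauchy density of scale 2,

$$f_1+f_1*q=\int_0^\infty2\operatorname{Re}\Phi_{f_1}(\cdot,u)\,\frac{\mathrm du}{\sqrt{2\pi u}},$$

the improper integral converging in $L_2$. The right-hand side is $C^\infty$ in the interior of $V$, and $f_1*q$ is $C^\infty$ everywhere. This proves the first claim. The others follow by exchanging the indices.

(ii) By (i), $\sigma_1=\sigma_2=\sigma$. The map $\zeta(x)=(x+i\sigma(x)+i)^{-1}$ is injective, and its range together with $0$ is a Jordan curve. By Poisson's formula,

$$\mathbb E_j(Y+i)^{-k}=\int\zeta(x)^kf_j(x)\,\mathrm dx,\qquad k\ge0.$$

By the Walsh–Lebesgue theorem (Gamelin 1969, Chapter II), real parts of polynomials are uniformly dense in the real continuous functions on a Jordan curve. So $f_1$ and $f_2$ have the same image under $\zeta$, and they are equal. □

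***Proof of Proposition 1.*** All estimates below are uniform over the pairs in the definition of $D_n$. Fix a compact interval $I'\subset J$ containing $I$ in its interior. We first establish, for large $n$, a differential inequality

$$d(x)\le e_n(x)+B_nd'(x)^2\qquad\text{for all }x\in I'\text{ with }d(x)\ge0, \tag{14}$$

where $B_n>0$ and $B_n\|d\|_{I'}\to0$.

*The case $s<1$.* Fix $\nu\in(0,1)$. Define $u$ by $(1+3\nu)a_1(x)u^s=\frac12\log n$, and take $v\sim u$ as in (2) for $f_1$. Apply Lemma 1 at the frequency $v$. The first term is $o(v^{-\beta})$ because $m>2(\beta+s)$, and the third is $O(n^{-c})$. The second term is thus at least $v^{-\beta}/2$, which gives

$$d(x)\le\frac{\beta\log v+C}{(1-\nu)v^s}+Cv^{s-1}d'(x)^2.$$

This is (14) with

$$e_n(x)=(1+o(1))\,\frac{1+3\nu}{1-\nu}\,\frac{2\beta}s\,a_1(x)\,\psi_n,\qquad B_n=C(\log n)^{1-1/s}\to0.$$

*The case $s=1$.* Fix $\rho\le\rho_0$, put $u=(\theta/4)\log n$, and take $v$ as in (2). The first and third terms in Lemma 2 are again $o(v^{-\beta})$. Hence, for large $n$,

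$$\Lambda(x)\le C\psi_n\quad\text{at every }x\in J\text{ where Lemma 2 applies}. \tag{15}$$

Fix $\tau>0$ and take $\rho=\min\{\rho_0,\tau/(4H)\}$. If $d(x)\ge\tau$ at some $x\in J$, then $d\ge\tau/2$ on $[x-\rho,x+\rho]$, so $\Lambda(x)\ge\kappa\tau/2$. For large $n$ this contradicts (15). By symmetry, $\|d\|_J\to0$. Since $d'''$ is bounded, interpolation gives $\|d''\|_J\to0$.

Now fix $\rho\le\rho_0$ smaller than the distance from $I'$ to the complement of $J$. For large $n$, Lemma 2 applies at every $x\in I'$, and $|d''|\le1/32$ on $J$. The function $\omega$ is 2-Lipschitz, so for $d(x)\ge0$,

$$\Lambda(x)\ge\kappa d(x)+\min_t\{3t^2/32-2|d'(x)t|\}\ge\kappa d(x)-11d'(x)^2.$$

With (15), this is (14) for $e_n=C\psi_n$ and $B_n=11/\kappa$.

*Removing the derivative.* Let $x_0\in I$ with $d(x_0)>0$, and let $x_1$ maximize $d(x)-(x-x_0)^2/(4B_n)$ over $I'$. Then $d(x_1)>0$ and $(x_1-x_0)^2\le4B_n\|d\|_{I'}\to0$. So $x_1$ is an interior point, and $d'(x_1)=(x_1-x_0)/(2B_n)$. By (14),

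$$d(x_0)\le d(x_1)-\frac{(x_1-x_0)^2}{4B_n}=d(x_1)-B_nd'(x_1)^2\le e_n(x_1)=(1+o(1))\,e_n(x_0).$$

Finally, $\log(\sigma_2/\sigma_1)\le d/(sa_1)$. We conclude by exchanging the indices and, for $s<1$, letting $\nu\to0$. □

***Proof of Theorem 2 (upper bound).*** We have $\mathbb E\,\Delta(P_{\sigma,f},\mathbb P_n)^2\le1/n$. The event $\{\Delta(P_{\sigma,f},\mathbb P_n)>r_n\}$ thus has probability at most $(\log n)^{-2}=o(\psi_n^2)$, and the loss is bounded.

Outside this event, the density of $\Theta_0$ implies that $\sigma(x)$ lies between the infimum and the supremum in (3), for every $x\in I$. Any two elements of $\mathcal C_n$ have laws within distance $4r_n$. Hence $\|\log\hat\sigma_n-\log\sigma\|_I\le D_n/2$, and Proposition 1 applies. □

## 5. Proofs: lower bounds

### 5.1. Construction of rough densities

Let $g_t$ be the law with characteristic function $e^{-t|u|^s}$. Let $p$ be a centred Cauchy density bounded by $L/2$, and put $p_t=g_t*p$. For $0\le t\le2$, the mass $g_t([-1,1])$ is bounded below, so

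$$c\,(1+x^2)^{-1}\le p_t(x)\le L/2. \tag{16}$$

For $\tilde w\in C_c^\infty(-1,1)$, write $w(x)=\int\tilde w(\eta)e^{i\eta x}\,\mathrm d\eta$. Fix $\tilde w$ such that $w$ is real and $w\ge4$ on $J$. Put $v_k=\exp(k^{1/3})$. Then

$$v_{k+1}-v_k\sim\frac{v_k}{3\log^2v_k},\qquad\sum_kv_k^{-\gamma}<\infty\quad\text{for all }\gamma>0. \tag{17}$$

**Lemma 3.** *There are $c_0>0$, $k_0\ge1$ and $u_*$, depending only on $s,\beta,L,J$, such that $\sum_{k\ge k_0}v_k^{-\beta}\le c_0/2$ and the following holds. Let $0\le t\le1$ and*

$$f(x)=p_t(x)+\sum_{k\ge k_0}A_k\operatorname{Re}\{w_k(x)e^{-iv_kx}\},$$

*where $A_k\ge v_k^{-\beta}$, $\sum A_k\le c_0$, $\tilde w_k\in C_c^\infty(-1,1)$ and $\|\tilde w_k-\tilde w\|_{C^2}\le1/4$. Then $f\ge p_t/2$, and $f\in\mathcal B_J(\beta,L,u_0)$ for all $u_0\ge u_*$.*

***Proof.*** We have $|w_k(x)|\le C(1+x^2)^{-1}$. By (16), $|f-p_t|\le p_t/2$ if $c_0$ is small. Each term of the series has integral zero, so $f$ is a density bounded by $L$.

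The transform $f\mapsto\Phi_f(\cdot,v)$ multiplies $e^{-i\xi x}$ by $e^{-(v-\xi)^2/(2v)}$. Take $v=v_k$ with $k$ large. Apart from the term $\frac12A_kw_ke^{-iv_kx}$, all frequencies $\xi$ in the series are at distance at least $v_k/(4\log^2v_k)$ from $v_k$. The Fourier transform of $p_t$ decays exponentially. Hence, uniformly in $x\in\mathbb R$,

$$\Phi_f(x,v_k)=\tfrac12A_ke^{-iv_kx}\{w_k(x)+O(1/v_k)\}+O(e^{-\sqrt{v_k}}). \tag{18}$$

On $J$ we have $|w_k|\ge7/2$. So $|\Phi_f(x,v_k)|\ge v_k^{-\beta}$ on $J$ for all $k\ge k_0$, provided $k_0$ is large. By (17), every interval $[u,u+u/\log u]$ with $u$ large contains such a $v_k$. □

### 5.2. The case $s\le1$

***Proof of Theorem 2 (lower bound).*** As in Butucea and Matias (2005), we use two models whose characteristic functions agree at all but very high frequencies. Fix $0<\gamma<\beta$ and put

$$U=\Big(\frac{\log n}2\Big)^{1/s},\qquad t=(\beta-\gamma)\frac{\log U}{U^s},\qquad\sigma_1\equiv1,\qquad\sigma_2\equiv(1+t)^{1/s}.$$

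Define

$$f_1=p_t+\sum_{k\ge k_0}v_k^{-\beta}\operatorname{Re}\{we^{-iv_kx}\},\qquad f_2=p+\sum_{k\ge k_0}A_k\operatorname{Re}\{w_ke^{-iv_kx}\}.$$

For $v_k>U$ we take $A_k=v_k^{-\beta}$ and $w_k=w$. For $v_k\le U$ we take

$$A_k=v_k^{-\beta}e^{tv_k^s},\qquad\tilde w_k(\eta)=\tilde w(\eta)\exp\big[t\{(v_k-\eta)^s-v_k^s\}\big].$$

Since $s\le1$, we have $\|\tilde w_k-\tilde w\|_{C^2}=O(t)$ uniformly in $k$. For large $n$, $v^s/\log v\le U^s/\log U$ on $[e,U]$, so $A_k\le v_k^{-\gamma}$. By dominated convergence, $\sum A_k\to\sum v_k^{-\beta}\le c_0/2$. Lemma 3 shows that both pairs $(\sigma_j,f_j)$ belong to $\Theta$ for large $n$.

The observations have densities $q_1=g_1*f_1$ and $q_2=g_{1+t}*f_2$. In $q_1-q_2$, the terms coming from $p$ and those with $v_k\le U$ cancel exactly. For $v_k>U$ and $1\le\tau\le2$, the function $\tilde w(\eta)e^{-\tau(v_k-\eta)^s}$ has $C^2$ norm at most $Ce^{-U^s}=Cn^{-1/2}$. Therefore

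$$|q_1(y)-q_2(y)|\le\frac{Cn^{-1/2}}{1+y^2}\sum_{v_k>U}v_k^{-\beta}.$$

Since $q_1\ge p_{1+t}/2$, (16) and (17) give $n\int(q_1-q_2)^2/q_1\to0$. The total variation distance $\mathrm{TV}_n$ between the two laws of the sample thus tends to zero.

Fix $x\in I$. For any estimator $\sigma_n$, integrating the average of the two losses against the minimum of the two laws gives

$$\max_{j=1,2}\mathbb E_j\{\log\sigma_n(x)-\log\sigma_j\}^2\ge\tfrac14(\log\sigma_2-\log\sigma_1)^2(1-\mathrm{TV}_n).$$

Here $\log\sigma_2-\log\sigma_1\sim t/s\sim2(\beta-\gamma)s^{-2}\psi_n$. Letting $\gamma\to0$ completes the proof. □

### 5.3. The case $s>1$

***Proof of Theorem 3.*** We place a periodic family of dips in the noise level. A smooth perturbation of the density inside the dips will reproduce exactly the effect of replacing $\sigma_2$ by $\sigma_1$.

*Step 1: the noise levels.* The model is equivariant under affine changes of variable, so we may assume $J\subset[3,4]$. Choose $b>0$ with $\tau_1^s,\tau_2^s\ge3b$. Choose a smooth positive $2\pi$-periodic function $a$ with

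$$a(x)=b(1+x)\ \text{ on }[0,1],\qquad a\ge3b\ \text{ on }[2,5].$$

Let $0\le\chi_*\le1$ be smooth, equal to 1 on $[3,4]$ and supported in $[2,5]$. Set $\sigma_j^s=a_j=\chi_*\tau_j^s+(1-\chi_*)a$. Then $a_1=a_2=a$ outside $[2,5]$, and $a_1,a_2\ge3b$ on $[2,5]$. The function

$$G(u)=e^{b|u|^s}\int e^{iux}\{e^{-a_1(x)|u|^s}-e^{-a_2(x)|u|^s}\}\,g(x)\,\mathrm dx$$

is therefore $C^1$, and

$$|G(u)|+|G'(u)|\le C(1+|u|)e^{-2b|u|^s}. \tag{19}$$

We look for a smooth integrable $h$, supported in $(0,1)+2\pi\mathbb Z$, such that

$$\int e^{iux-a(x)|u|^s}h(x)\,\mathrm dx=e^{-b|u|^s}G(u),\qquad u\in\mathbb R. \tag{20}$$

With $\lambda(u)=b|u|^s-iu$, this equation reads

$$\int_0^1\Big\{\sum_{j\in\mathbb Z}h(x+2\pi j)e^{2\pi iju}\Big\}e^{-\lambda(u)x}\,\mathrm dx=G(u). \tag{21}$$

*Step 2: a biorthogonal family.* For $k\in\mathbb Z\setminus\{0\}$, put $\delta_k(u)=\lambda(u+k)-\lambda(u)$. Since $1<s\le2$,

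$$|\delta_k(u)|\ge\max\big\{|k|,\ b\,\big||u+k|-|u|\big|^s\big\},\qquad|\delta_k'(u)|\le C|k|^{s-1}\le C|\delta_k(u)|.$$

So at most $Cr^{1/s}$ of the numbers $|\delta_k(u)|$ lie in $[0,r]$, and the $j$th smallest is at least $cj^s$, uniformly in $u$. Consider

$$\Pi(u,z)=\prod_{k\ne0}\Big(1-\frac z{\delta_k(u)}\Big)=\sum_{r\ge0}c_r(u)z^r.$$

Because $s>1$, this product and its $u$-derivative converge locally uniformly, and

$$|\Pi(u,z)|+|\partial_u\Pi(u,z)|\le(1+C|z|)\prod_{j\ge1}(1+C|z|j^{-s})\le Ce^{C|z|^{1/s}}.$$

Cauchy's inequalities on the circles $|z|=r^s$ give $|c_r(u)|+|c_r'(u)|\le C^{r+1}(r!)^{-s}$.

Fix $s'\in(1,s)$. There is $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$ and $\|\chi^{(r)}\|_\infty\le C^{r+1}(r!)^{s'}$ (Hörmander 1983, Theorem 1.3.5). Put

$$\chi_u=\sum_{r\ge0}c_r(u)\chi^{(r)}.$$

Since $s'<s$, this series converges uniformly in $(u,x)$ and has a bounded sum. The same holds after any fixed number of differentiations in $x$ and at most one in $u$. Integration by parts gives $\int\chi_u(x)e^{-zx}\,\mathrm dx=\Pi(u,z)\int\chi(x)e^{-zx}\,\mathrm dx$. Taking $z=0$ and $z=\delta_k(u)$, we obtain

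$$\int_0^1e^{\lambda(u)x}\chi_u(x)\,e^{-\lambda(u+k)x}\,\mathrm dx=\mathbf 1_{k=0},\qquad u\in\mathbb R,\ k\in\mathbb Z. \tag{22}$$

*Step 3: solution of (21).* Let $F(u,x)=G(u)e^{\lambda(u)x}\chi_u(x)$ for $0\le x\le1$. By (19), for every $l\ge0$,

$$|\partial_x^lF|+|\partial_u\partial_x^lF|\le C_l\,e^{-b|u|^s/2}.$$

Hence $Z(u,\cdot)=\sum_{k\in\mathbb Z}F(u+k,\cdot)$ is a 1-periodic $C^1$ function of $u$ with values in each Sobolev space $W^{l,2}(0,1)$. By (22),

$$\int_0^1Z(u,x)e^{-\lambda(u)x}\,\mathrm dx=G(u).$$

Define

$$h(x+2\pi j)=\int_0^1Z(u,x)e^{-2\pi iju}\,\mathrm du,\qquad0\le x\le1,\ j\in\mathbb Z,$$

and $h=0$ elsewhere. Bessel's inequality for $\partial_uZ$ and the Cauchy–Schwarz inequality give

$$\sum_j\|h(\cdot+2\pi j)\|_{W^{l,2}(0,1)}<\infty\quad\text{for every }l.$$

The Fourier series of $Z$ therefore converges absolutely, and (21) holds. Moreover, $h$ is supported in $\operatorname{supp}\chi+2\pi\mathbb Z$, each of its derivatives is bounded, and the numbers $m_j=\sup_{[0,1]}|h(\cdot+2\pi j)|$ are summable.

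Since $G(-u)=\overline{G(u)}$, we may replace $h$ by its real part in (20). Taking $u=0$ shows that $\int h=0$.

*Step 4: positivity.* Let $\chi_0\in C_c^\infty(0,1)$ be non-negative and equal to 1 on $\operatorname{supp}\chi$. Put $q(x)=\sum_jm_j\chi_0(x-2\pi j)$, so that $q\ge|h|$. With $c_g=(1+\int q)^{-1}$, the functions

$$f_1=c_g(g+q),\qquad f_2=c_g(g+q+h)$$

are densities of the required form. On the supports of $q$ and $h$ we have $a_1=a_2=a$. By (1) and (20), $P_{\sigma_1,f_1}=P_{\sigma_2,f_2}$. □

***Proof of Corollary 1.*** Take $\tau_1\equiv1$ and $\tau_2\equiv2$. Let $g$ be the density of Lemma 3 for the exponent $\beta/2$, with $t=0$, $w_k=w$ and $A_k=v_k^{-\beta/2}$.

If a bounded function is smooth near $x$, repeated integration by parts shows that its transform at $(x,v)$ is $O(v^{-N})$ for every $N$. By (18), $g$ is therefore singular wherever $w\ne0$. The zeros of the entire function $w$ are isolated and the singular set is closed. So $g$ is nowhere smooth, and so are $f_1$ and $f_2$.

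The same integration by parts gives $\Phi_{f_j}(x,v)=c_g\Phi_g(x,v)+O(v^{-\beta})$, uniformly in $x$. Hence both pairs $(\sigma_j,f_j)$ belong to $\Theta$ when $H,L,u_0$ are large enough. They give the same law, while $\sigma_2=2\sigma_1$ on $I$. The minimax risk is thus at least $(\log2)^2/4$ for every $n$. □
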